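# EFFICIENT BIAS REDUCTION OF ARBITRARY ORDER FOR EXTREME QUANTILES OF WEIBULL TAIL-DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We estimate extreme quantiles of a Weibull tail-distribution from the largest observations of a sample. Existing bias corrections treat one bias term, and their limit theorems hold at the scale of that term. For every $m\ge1$, we construct an estimator that removes $m$ terms whose exponents are all unknown. It has a centred normal limit at the scale of the $m$th term, uniformly in the quantile level. For Gaussian and Gamma tails, this gives rates faster than any prescribed power of $\log n$. We prove that the asymptotic variance is minimal, and we determine how many order statistics are necessary and sufficient to remove $m$ terms. The case $m=1$ sharpens and corrects the main theorem of Diebolt, Gardes, Girard and Guillou (2008b). It uses a smoothness condition, and we show that under their assumptions alone no estimator can reduce the bias.*

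## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ from a distribution function $F$, ordered as $X_{1,n}\le\dots\le X_{n,n}$. Throughout, $F$ has a Weibull-type tail:
$$1-F=e^{-H},\qquad H^{-1}(x)=x^\theta\ell(x),\tag{1}$$
with $\theta>0$ and $\ell$ slowly varying. The target is the quantile $x_p=H^{-1}(\log(1/p))$, where $p$ may lie far below $1/n$. The data used are the $k+1$ largest observations, where $k=k_n$ is intermediate: $k\to\infty$ and $k/n\to0$. We write
$$t=\log(n/k),\qquad u_n=\log t,\qquad \tau(p)=\log(1/p)/t,\qquad \tau_n=\tau(p_n).$$

The classical estimator (Beirlant et al., 1996; Gardes and Girard, 2005) multiplies an intermediate order statistic by an estimate of $\tau_n^\theta$. Its bias is described by the second-order condition $(R_\ell(b,\rho))$. This asks that, for some $\rho<0$ and some function $b$ tending to zero,
$$\log\frac{\ell(sx)}{\ell(x)}\sim b(x)K_\rho(s),\qquad K_\rho(s)=\frac{s^\rho-1}{\rho},\tag{2}$$
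as $x\to\infty$, uniformly for $s$ in bounded subsets of $(1,\infty)$. On the logarithmic scale, the leading bias is then $b(t)(\log\tau_n-K_\rho(\tau_n))$.

Diebolt et al. (2008b) estimate this bias by least squares. Their Theorem 1 assumes (2), $x|b(x)|\to\infty$ and $\sqrt k\,b(t)/t\to\lambda\in\mathbb R$, with two further restrictions on $k$ if $\lambda=0$. When $\tau_n\to\tau>1$ and $\rho$ is replaced by a constant $\rho^\#$, it states that
$$\frac{\sqrt k}{t}\big(\log\widehat x^{LS}_{p_n}-\log x_{p_n}\big)\xrightarrow{d}\mathcal N\Big(\lambda\big(K_{\rho^\#}(\tau)-K_\rho(\tau)\big),\ \theta^2\big(K_{\rho^\#}(\tau)-\log\tau\big)^2\Big).\tag{3}$$
When $\tau_n\to\infty$, it states a centred limit, provided that an estimator of $\rho$ with error $O_{\mathbb P}(1/\log\tau_n)$ is supplied. Thus the treatment of the bias depends on outside knowledge of $\rho$, and the rate is at most of order $1/|b(\log n)|$.

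Several authors have returned to the problem. Weighted log-spacings were studied by Gardes and Girard (2008) and Goegebeur et al. (2010), and generalized means by Henriques-Rodrigues et al. (2023). Asimit et al. (2010) showed that bias reduction need not lower the mean squared error in this model. El Methni and Girard (2024) reduce the bias of the quantile estimator by using two intermediate sequences. De Valk (2016) and de Valk and Cai (2018) work in a wider first-order model. For Pareto-type tails, Allouche et al. (2024) correct several bias terms. For model (1), we know of no limit theorem for a correction beyond the first term, and of no efficiency bound for a bias-reduced quantile estimator. We obtain both here.

Put $g(u)=\log H^{-1}(e^u)$, so that $\log x_p=g(u_n+\log\tau(p))$. The function $g$ is affine for a Weibull distribution. We measure its successive departures from an affine function by ratios of Hankel determinants:
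$$\Delta_0=1,\qquad \Delta_j=\det\big(g^{(i+l+2)}\big)_{0\le i,l<j},\qquad B_j=\Delta_j/\Delta_{j-1}.$$

**Assumption $(R_m)$.** *Near $+\infty$, $g$ is of class $C^{2m}$ and $\Delta_1,\dots,\Delta_m$ do not vanish. There is $\boldsymbol\rho=(\rho_1,\dots,\rho_m)\in(-\infty,0)^m$ such that, as $u\to\infty$,*
$$\frac{B_j'(u)}{B_j(u)}\to\rho_j,\quad \frac{B_{j+1}(u)}{B_j(u)}\to0\quad(1\le j<m),\qquad \frac{B_m(u+v)}{B_m(u)}\to e^{\rho_mv}\quad(v\in\mathbb R).\tag{4}$$

With $b(x)=x\ell'(x)/\ell(x)$, we have $B_1(\log x)=xb'(x)$. Hence $(R_1)$ says that $b'$ is regularly varying. It is the von Mises form of (2), and it gives $B_1(\log x)\sim\rho_1b(x)$. If $\log\ell(x)=c+\sum_j\gamma_jx^{\rho_j}$ is a finite sum with decreasing negative exponents, then $B_j(\log x)$ has the order of the $j$th term. Section 3 shows that the Gaussian, Gamma and $\mathcal D$ distributions satisfy $(R_m)$ for every $m$.

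We now define the estimator. Let $L_i(x)=\sum_{j=0}^i(-1)^{i-j}\binom ij x^j/j!$ be the Laguerre polynomials, which are orthonormal for the weight $e^{-x}$. Set $S_0=\log X_{n-k,n}$ and
$$S_i=t^i\sum_{j=1}^k\frac jk\,L_{i-1}\Big(\log\frac kj\Big)\big(\log X_{n-j+1,n}-\log X_{n-j,n}\big),\qquad 1\le i\le2m.\tag{5}$$
For a function $f$ on $[0,\infty)$, set $M_0f=f(0)$ and
$$M_if=t^i\int_0^\infty e^{-x}L_{i-1}(x)\,\frac{d}{dx}\Big[f\big(\log(1+x/t)\big)\Big]dx.\tag{6}$$
The statistic $S_i$ estimates $M_ig_n$, where $g_n(v)=g(u_n+v)$.

Write $D$ for differentiation. Let $\mathcal P_n$ be the set of real monic polynomials of degree $m-1$ whose roots satisfy $|z|\le u_n$ and $\operatorname{Re}z\le-1/u_n$. We first fit an affine function plus $m-1$ exponentials. That is, $(\widehat P,\widehat f)$ is a measurable minimizer of
$$\sum_{i=0}^{2m-1}(S_i-M_if)^2\quad\text{subject to}\quad P\in\mathcal P_n,\quad D^2P(D)f=0.\tag{7}$$
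For $m=1$, $\widehat f$ is just the affine function matching $S_0$ and $S_1$. Let $\widehat\rho_1\ge\dots\ge\widehat\rho_{m-1}$ be the real parts of the roots of $\widehat P$. The remaining statistic gives both the size and the exponent of the $m$th term:
$$\widehat B=S_{2m}-M_{2m}\widehat f,\qquad \widehat\rho_m=\max\Big\{-u_n,\ \frac{\log|\widehat B|}{u_n}\Big\}.\tag{8}$$

For a monic polynomial $\Pi$ of degree $d$, let $G_\Pi$ solve $\Pi(D)G=0$ with $G^{(i)}(0)=0$ for $i<d-1$ and $G^{(d-1)}(0)=1$. On $[0,\infty)$, it is the convolution of the functions $e^{zv}$, where $z$ runs over the roots of $\Pi$. For $\mathbf r\in\mathbb R^m$, put
$$W_{\mathbf r}=G_\Pi\quad\text{with}\quad\Pi(z)=z^2(z-r_1)^2\cdots(z-r_{m-1})^2(z-r_m).$$
Our estimator is
$$\log\widehat x_p=\widehat f\big(\log\tau(p)\big)+\widehat B\;W_{\widehat{\boldsymbol\rho}}\big(\log\tau(p)\big).\tag{9}$$

Some ingredients are classical. The $S_i$ are kernel statistics of the kind studied by Gardes and Girard (2008) and Goegebeur et al. (2010). Fitting exponentials through a linear equation is Prony's method, and its link with Hankel determinants and orthogonal polynomials is well known. A different ratio of logarithms was used to estimate $\rho$ for Pareto-type tails by Danielsson et al. (2001). Our efficiency bound follows the method of Hájek and Le Cam (van der Vaart, 1998, Chapter 8), which Beirlant et al. (2006) applied to the estimation of $\theta$.

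Section 2 states the limit theorem and the lower bounds. Section 3 treats examples. The proofs are in Section 4 and the Appendix.

## 2 Bias reduction of order $m$

The stochastic error and the $m$th bias term have respective sizes
$$\sigma_n=t^{2m-1}/\sqrt k\qquad\text{and}\qquad b_n=B_m(u_n).$$

**Theorem 1.** *Let (1) and $(R_m)$ hold, and let $(k_n)$ be any intermediate sequence. There are random variables $\xi_n\xrightarrow{d}\mathcal N(0,1)$ such that, for every $\tau_0>1$,*
$$\sup_{p:\ \tau(p)\ge\tau_0}\left|\frac{\log\widehat x_p-\log x_p}{W_{\widehat{\boldsymbol\rho}}(\log\tau(p))}-\theta\sigma_n\xi_n\right|=o_{\mathbb P}(\sigma_n+|b_n|).\tag{10}$$
*If $\sigma_n=O(|b_n|)$, then $\widehat{\boldsymbol\rho}\xrightarrow{\mathbb P}\boldsymbol\rho$ and $W_{\widehat{\boldsymbol\rho}}$ may be replaced by $W_{\boldsymbol\rho}$. In particular, when $\liminf\tau_n>1$:*

**(i)** *if $b_n=O(\sigma_n)$, then*
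$$\frac{\sqrt k}{t^{2m-1}\,W_{\widehat{\boldsymbol\rho}}(\log\tau_n)}\big(\log\widehat x_{p_n}-\log x_{p_n}\big)\xrightarrow{d}\mathcal N(0,\theta^2);$$

**(ii)** *if $\sigma_n=o(|b_n|)$, then $\log\widehat x_{p_n}-\log x_{p_n}=o_{\mathbb P}(|b_n|\log\tau_n)$.*

**Remark 1.** For $m=1$, the condition in (i) reads $\sqrt k\,b(t)/t=O(1)$. It covers every sequence allowed by Diebolt et al. (2008b). The limit is now centred, whether $\tau_n$ is bounded or not, and nothing needs to be known about $\rho$. The condition $x|b(x)|\to\infty$ and the extra restrictions for $\lambda=0$ are not required. Here
$$W_\rho(\log\tau)=(\log\tau-K_\rho(\tau))/|\rho|.$$

**Remark 2.** Take $k_n=\lceil(\log n)^{4m-2}/B_m^2(\log\log n)\rceil$ and $p_n=n^{-\tau}$ with $\tau>1$. Then
$$\frac{\log\widehat x_{p_n}-\log x_{p_n}}{B_m(\log\log n)}\xrightarrow{d}\mathcal N\big(0,\theta^2W_{\boldsymbol\rho}^2(\log\tau)\big).$$
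For $m\ge2$, this error is of smaller order than $b(\log n)$.

**Remark 3.** By Lemma 1 below, $S_1$ is consistent for $\theta$. So in case (i), the intervals $\log\widehat x_p\pm aS_1\sigma_nW_{\widehat{\boldsymbol\rho}}(\log\tau(p))$ cover $\log x_p$ simultaneously for all $\tau(p)\ge\tau_0$, with probability tending to $\mathbb P(|Z|\le a)$. Here and below, $Z$ is standard normal. Statement (10) also holds for Weibull distributions, with $b_n=0$.

We turn to optimality. For $\varrho<0$, let $\mathcal H_m(\varrho)$ be the set of distributions such that, for all large $u$,
$$g(u)=c+\theta u+\sum_{j=1}^m\gamma_je^{\rho_ju},\qquad \theta>0,\quad\gamma_j\ne0,\quad0>\rho_1>\dots>\rho_m=\varrho.\tag{11}$$
By Proposition 1 below, they satisfy $(R_m)$, and $B_m(u)e^{-\varrho u}$ has a finite nonzero limit. A *$k$-estimator* is any positive measurable function $\check x_n$ of $X_{n-k,n},\dots,X_{n,n}$. It may depend on $n$, $p_n$ and $\varrho$.

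**Theorem 2.** *Assume that $t^\varrho/\sigma_n\to\lambda\in(0,\infty)$ and $\liminf\tau_n>1$. For every sequence of $k$-estimators and every $a>0$,*
$$\sup_{F\in\mathcal H_m(\varrho)}\ \limsup_{n\to\infty}\ \mathbb P_F\Big(|\log\check x_n-\log x_{p_n}|>a\,\theta\sigma_nW_{\boldsymbol\rho}(\log\tau_n)\Big)\ge\mathbb P(|Z|>a).$$
*The same holds along any subsequence.*

By Theorem 1, $\widehat x_{p_n}$ attains this bound at every $F\in\mathcal H_m(\varrho)$, without using $\varrho$. Both its rate and its variance are therefore optimal. The supremum stands outside the limit, so the bound concerns fixed distributions, as Theorem 1 does.

**Corollary 1.** *Let $(k_n)$ be intermediate and $\liminf\tau_n>1$. There exist $k$-estimators with*
$$\log\check x_n-\log x_{p_n}=o_{\mathbb P}(t^\varrho\log\tau_n)\quad\text{for every }F\in\mathcal H_m(\varrho)$$
*if and only if $k_n/(\log n)^{4m-2+2|\varrho|}\to\infty$. In that case, $\widehat x_{p_n}$ has this property.*

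The last result explains why we assume more than (2).

**Theorem 3.** *Fix $\rho<0$ and $\beta>0$. Let $\mathcal C$ be the set of distributions satisfying (1) with $1<\theta<2$, and (2) with $b(x)=\beta x^\rho$ or $b(x)=-\beta x^\rho$. Assume that $\log k_n/\log n\to0$ and $\liminf\tau_n>1$. For every sequence of $k$-estimators and every $a\in(0,1)$,*
$$\sup_{F\in\mathcal C}\ \limsup_{n\to\infty}\ \mathbb P_F\Big(|\log\check x_n-\log x_{p_n}|>a\,|b(t)|\big(\log\tau_n-K_\rho(\tau_n)\big)\Big)\ge\frac12.$$

The conditions of Diebolt et al. (2008b) force $\log k_n/\log n\to0$. In that range, under (2) alone, no estimator removes any fixed fraction of the classical bias, even when $\rho$ is known.

**Remark 4.** It follows that (3) cannot hold in the stated generality. Take $\rho^\#=\rho=-1/2$, $\beta=4$, $k_n=\lceil\log^3n\rceil$, $p_n=n^{-2}$ and $a=1/2$. Then (3) would make the probability in Theorem 3 tend to $\mathbb P(|Z|>2/\theta)<1/3$ for every $F\in\mathcal C$. The gap lies in the limit theorem for the least-squares estimator of $\theta$ (Diebolt et al., 2008a), on which (3) rests. Its proof keeps a remainder at the order $o_{\mathbb P}(b(t))$ after multiplying it by weights of order $t$. Even for smooth tails, Theorem 2 shows that the factor $1/|\rho|$ in Remark 1 is unavoidable. For $\rho=\rho^\#=-1$, our variance agrees with (3).

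These results are asymptotic and pointwise in $F$. The estimator $\widehat\rho_m$ converges slowly, and we make no claim about moderate sample sizes.

## 3 Examples

**Proposition 1.** *Suppose that $g$ is infinitely differentiable near $+\infty$ and that*
$$g(u)=c+\theta u+\sum_{l=1}^Nq_l(u)e^{r_lu}+R(u),\qquad0>r_1>\dots>r_N,\tag{12}$$
*where $q_l$ is a nonzero polynomial of degree $d_l-1$. Suppose also that $R$ and each of its derivatives are $O(e^{(r_N-\varepsilon)u})$ for some $\varepsilon>0$. Then $(R_m)$ holds for all $m\le d_1+\dots+d_N$. The sequence $(\rho_j)$ lists each $r_l$ exactly $d_l$ times, in decreasing order. Moreover, $B_j(u)\sim c_ju^{\nu_j}e^{\rho_ju}$ with $c_j\neq0$ and $\nu_j\in\mathbb Z$, and $\nu_j=0$ if all the $q_l$ are constant.*

The Appendix verifies (12), for every $N$, for the distributions in Table 1. The class $\mathcal D(\alpha,\beta)$ of Diebolt et al. (2008a) is defined by $H^{-1}(x)=x^{1/\alpha}(1+x^{-\beta})$.

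| Distribution | $\theta$ | $\rho_1,\rho_2,\rho_3,\dots$ |
|---|---|---|
| Absolute value of $\mathcal N(0,1)$ | $1/2$ | $-1,-1,-2,-2,-2,\dots$ ($-l$ occurs $l+1$ times) |
| Gamma with shape $\alpha\ne1$ | $1$ | $-1,-1,-2,-2,-2,\dots$ ($-l$ occurs $l+1$ times) |
| $\mathcal D(\alpha,\beta)$ | $1/\alpha$ | $-\beta,-2\beta,-3\beta,\dots$ |

*Table 1: Exponents in Assumption $(R_m)$.*

In each case $\rho_m\to-\infty$. So for any $A>0$, Remark 2 gives a centred normal limit at a rate faster than $(\log n)^A$, with $k_n$ bounded by a power of $\log n$. For $\mathcal D(\alpha,\beta)$, the rate is $(\log n)^{m\beta}$, against $(\log n)^\beta$ in (3).

## 4 Proofs

The letter $C$ denotes constants that may change from line to line. We use repeatedly that $u_n^C$ is negligible compared with any positive power of $t$. We begin with three elementary facts.

First, $W_{\mathbf r}(v)=\int_0^v(v-s)\kappa_{\mathbf r}(s)\,ds$, where $\kappa_{\mathbf r}$ is a convolution of $2m-1$ real exponentials. If $A\ge1$ and all $r_j\ge-A$, then $\kappa_{\mathbf r}(s)\ge s^{2m-2}e^{-As}/(2m-2)!$. Fix $v_0>0$ and restrict the integral to $s\le v_0/(2A)$. This gives
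$$W_{\mathbf r}(v)\ge c(m,v_0)\,A^{1-2m}\,v\qquad(v\ge v_0),\tag{13}$$
with $c(m,v_0)>0$. Since all $\rho_j<0$, we also have
$$W_{\boldsymbol\rho}(v)\le Cv,\qquad\sup_{v>0}\frac{|W_{\mathbf r}(v)-W_{\boldsymbol\rho}(v)|}{v}\le\|\kappa_{\mathbf r}-\kappa_{\boldsymbol\rho}\|_{L^1}\to0\quad\text{as }\mathbf r\to\boldsymbol\rho.\tag{14}$$

Second, Rodrigues' formula reads $e^{-x}L_i(x)=(-d/dx)^i(e^{-x}x^i/i!)$. Put $[D]_i=D(D-1)\cdots(D-i+1)$. If the derivatives of $f$ have polynomial growth, integration by parts in (6) gives, for $i\geq1$,
$$M_if=\mathbb E\big[e^{-iV_i}([D]_if)(V_i)\big],\qquad V_i=\log(1+Y_i/t).\tag{15}$$
Here $Y_i$ is a Gamma variable with shape $i$ and unit scale, so that $\mathbb EV_i\le i/t$.

Third, let $E$ be standard exponential and let $\omega$ have polynomial growth. Put $\Omega(y)=\int_0^y\omega$ and $J\omega=\Omega-\omega$. Integration by parts gives $\mathbb E\,\Omega(E)=\mathbb E\,\omega(E)$ and $\mathbb E\,\Omega^2(E)=2\,\mathbb E(\Omega\omega)(E)$. Hence
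$$\mathbb E\,J\omega(E)=0,\qquad\mathbb E\big(J\omega(E)\big)^2=\mathbb E\,\omega^2(E).\tag{16}$$

We represent the sample as $X_j=H^{-1}(E_j)$ with independent standard exponential $E_j$, and put $T=E_{n-k,n}$. Then $T-t=O_{\mathbb P}(k^{-1/2})$. The $k$ excesses over $T$, taken in random order, are independent standard exponential variables $E_1^*,\dots,E_k^*$, independent of $T$.

**Lemma 1.** *Under (1) and $(R_m)$, we have $S_0-M_0g_n=O_{\mathbb P}(t^{-1}k^{-1/2})$ and, for each $i\ge1$,*
$$\sqrt k\,t^{1-i}(S_i-M_ig_n)\xrightarrow{d}\mathcal N(0,\theta^2).$$

**Proof.** Since $g''=B_1$ decays exponentially, $g'$ converges, and its limit is $\theta$ by (1). Thus $Q(x)=g(\log x)$ satisfies $Q'(x)\sim\theta/x$ and $Q''(x)=O(x^{-2})$. The claim for $S_0=Q(T)$ follows.

Let $i\ge1$ and $w(s)=sL_{i-1}(-\log s)$, with $w(0)=0$. Let $\bar F_k$ be the empirical survival function of the $E_j^*$. Then
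$$S_i=t^i\int_0^\infty w(\bar F_k(x))Q'(T+x)\,dx,\qquad M_ig_n=t^i\int_0^\infty w(e^{-x})Q'(t+x)\,dx.$$
Replacing $Q'(t+x)$ by $Q'(T+x)$ changes the second expression by $O_{\mathbb P}(t^{i-2}k^{-1/2})$. With $\zeta_k(x)=\sqrt k\{w(\bar F_k(x))-w(e^{-x})\}$, we obtain
$$\sqrt k\,t^{1-i}(S_i-M_ig_n)=\int_0^\infty\zeta_k(x)\,tQ'(T+x)\,dx+o_{\mathbb P}(1).$$

We have $|w'(s)|\le C(1+|\log s|)^{i-1}$. This bound decreases in $s$, and its average over $[0,s]$ is at most a constant times its value at $s$. Hence
$$|w(s')-w(s)|\le C|s'-s|(1+|\log s|)^{i-1}\qquad(0\le s'\le1,\ 0<s\le1).$$
Put $\zeta_k^0(x)=\sqrt k\,w'(e^{-x})(\bar F_k(x)-e^{-x})$. Both $\zeta_k(x)$ and $\zeta_k^0(x)$ have $L^2$ norm at most $C(1+x)^{i-1}e^{-x/2}$. For fixed $x$, their difference tends to zero in probability, hence in $L^1$. On the event $\{|T-t|\le1\}$, the quantity $|tQ'(T+x)-\theta|$ is dominated by deterministic, uniformly bounded functions that tend to zero pointwise. By dominated convergence, the integral above equals $\theta\int_0^\infty\zeta_k^0+o_{\mathbb P}(1)$.

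Finally, $w'(e^{-x})=L_{i-1}(x)-L_{i-1}'(x)=(JL_{i-1})'(x)$. Therefore $\int_0^\infty\zeta_k^0=k^{-1/2}\sum_jJL_{i-1}(E_j^*)$. The central limit theorem and (16) complete the proof. $\square$

The next lemma rests on an exact Taylor formula in which sums of exponentials replace polynomials. Put $P_\infty(z)=\prod_{j<m}(z-\rho_j)$.

**Lemma 2.** *Under $(R_m)$, there are real monic polynomials $P_n\to P_\infty$ of degree $m-1$, and solutions $f_n$ of $D^2P_n(D)f_n=0$, such that $R_n=g_n-f_n$ satisfies:*

*(a) $R_n^{(i)}(0)=0$ for $i<2m$, and $\sup_{v>0}|R_n(v)-b_nW_{\boldsymbol\rho}(v)|/v=o(|b_n|)$;*

*(b) $M_iR_n=O(|b_n|/t)$ for $i<2m$, and $M_{2m}R_n\sim b_n$.*

*Moreover, for $m\ge2$:*

*(c) the inverse of the matrix $(g^{(i+l+2)}(u_n))_{0\le i,l<m-1}$ has norm $o(1/|b_n|)$.*

**Proof.** For large $u$, define a linear form on polynomials of degree at most $2m-2$ by $\mathcal L_u(z^i)=g^{(i+2)}(u)$. Since the $\Delta_j$ do not vanish, it has monic orthogonal polynomials $\pi_{0,u},\dots,\pi_{m-1,u}$. They satisfy $\mathcal L_u(\pi_{j-1,u}^2)=B_j(u)$ and the three-term recurrence (Chihara, 1978, Chapter I)
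$$\pi_{j,u}=\Big(z-\frac{\mathcal L_u(z\pi_{j-1,u}^2)}{B_j(u)}\Big)\pi_{j-1,u}-\frac{B_j(u)}{B_{j-1}(u)}\pi_{j-2,u}\qquad(1\le j<m),$$
where the last term is absent for $j=1$. The polynomial $\partial_u\pi_{j-1,u}$ has degree less than $j-1$. So differentiating $\mathcal L_u(\pi_{j-1,u}^2)$ gives $B_j'(u)=\mathcal L_u(z\pi_{j-1,u}^2)$. By (4) and induction, $\pi_{j,u}\to\prod_{i\le j}(z-\rho_i)$.

Let $\mathbf p_j\in\mathbb R^{m-1}$ be the coefficient vector of $\pi_{j-1,u_n}$. The inverse in (c) equals $\sum_{j=1}^{m-1}\mathbf p_j\mathbf p_j^\top/B_j(u_n)$, and (c) follows from (4).

Write $\pi_u=\pi_{m-1,u}$. Let $\phi_u$ be the solution of $D^2\pi_u(D)\phi_u=0$ with $\phi_u^{(i)}(u)=g^{(i)}(u)$ for $i\le m$. We have $\mathcal L_u(z^i\pi_u)=0$ for $i<m-1$, and $\mathcal L_u(z^{m-1}\pi_u)=B_m(u)$. Comparing these relations with the successive derivatives of the equation for $\phi_u$ gives
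$$g^{(i)}(u)-\phi_u^{(i)}(u)=0\quad(i<2m),\qquad g^{(2m)}(u)-\phi_u^{(2m)}(u)=B_m(u).$$

Let $y=\partial_u\phi_u$. Differentiate the equation for $\phi_u$ with respect to $u$, and then apply $\pi_u(D)$. This gives $D^2\pi_u(D)^2y=0$, an equation of order $2m$. Differentiating the identities $\phi_u^{(i)}(u)=g^{(i)}(u)$ gives
$$y^{(i)}(u)=g^{(i+1)}(u)-\phi_u^{(i+1)}(u)\qquad(i<2m).$$
These values vanish for $i<2m-1$, and the last one is $B_m(u)$. Thus $y(s)=B_m(u)G_u(s-u)$, where $G_u=G_{z^2\pi_u^2}$.

Take $P_n=\pi_{u_n}$ and $f_n(v)=\phi_{u_n}(u_n+v)$. Since $\phi_s(s)=g(s)$, integration with respect to $u$ yields
$$R_n(v)=\int_0^vB_m(u_n+s)\,G_{u_n+s}(v-s)\,ds.\tag{17}$$

For $m=1$, $G_u(v)=v$. For $m\ge2$, we have $G_u(0)=G_u'(0)=0$ and
$$G_u''(v)=\frac1{2\pi\mathrm i}\oint e^{zv}\pi_u(z)^{-2}dz,$$
over a fixed contour in the open left half-plane. In both cases, the derivatives $G_u^{(i)}$, $1\le i\le2m$, are bounded on $[0,\infty)$ uniformly in large $u$. Also $\sup_{v>0}|G_u(v)-G_{z^2P_\infty^2}(v)|/v\to0$.

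By the uniform convergence theorem and Potter's bounds (Bingham et al., 1987, Section 1.5), $B_m(u_n+s)/b_n\to e^{\rho_ms}$ locally uniformly. For large $n$, this ratio is at most $2e^{\rho_ms/2}$ on $[0,\infty)$, so the convergence also holds in $L^1$. As $W_{\boldsymbol\rho}$ is the convolution of $e^{\rho_ms}$ with $G_{z^2P_\infty^2}$, (17) proves (a).

Differentiating (17) gives
$$|R_n^{(i)}(v)|\le C|b_n|v\quad(1\le i<2m),\qquad|R_n^{(2m)}(v)-B_m(u_n+v)|\le C|b_n|v.$$
Together with (15) and $M_0R_n=0$, this proves (b). $\square$

**Lemma 3.** *Let $P,\widetilde P\in\mathcal P_n$ and $D^2P(D)\widetilde P(D)y=0$. Put $\|y\|=\max_{i<2m}|y^{(i)}(0)|$. There is $C=C(m)$ such that, for large $n$ and uniformly in $P$, $\widetilde P$ and $y$,*
$$\|y\|\le C\max_{i<2m}|M_iy|,\qquad|M_{2m}y|+\sup_{v\ge0}\frac{|y(v)|}{1+v}\le u_n^C\|y\|.$$

**Proof.** Let $z_1=0,z_2,\dots,z_{2m-1}$ be the roots of $zP\widetilde P$, and put $\Pi_i=\prod_{l\le i}(z-z_l)$. Comparing initial values shows that
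$$y'=\sum_{i=1}^{2m-1}\big(\Pi_{i-1}(D)y'\big)(0)\;G_{\Pi_i}.$$
The $i$th coefficient is at most $(1+u_n)^{i-1}\|y\|$ in modulus. The convolution formula gives $|G_{\Pi_i}|\le u_n^{i-1}$ on $[0,\infty)$. Hence $\sup_{v\ge0}|y'(v)|\le u_n^C\|y\|$.

The derivative $y'$ solves the same equation as $y$, and that equation gives $\|y'\|\le u_n^C\|y\|$. By iteration, $\sup_{v\ge0}|y^{(j)}(v)|\le u_n^C\|y\|$ for $1\le j\le2m$. With (15), this proves the second inequality. It also gives
$$|M_iy-([D]_iy)(0)|\le u_n^C\|y\|/t\qquad(i<2m).$$
The values $([D]_iy)(0)$ determine the $y^{(i)}(0)$ through a fixed invertible triangular system. Since $u_n^C/t\to0$, the first inequality follows. $\square$

**Proof of Theorem 1.** The criterion (7) is continuous in $P$ and in the initial values of $f$. The set $\mathcal P_n$ is compact, and Lemma 3 makes the criterion coercive in the initial values. So a minimizer exists for large $n$.

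Put $\delta_n=\sigma_n+|b_n|$. Lemmas 1 and 2(b) give $S_i-M_if_n=O_{\mathbb P}(\delta_n/t)$ for $i<2m$. Since $P_n\in\mathcal P_n$ for large $n$, the same bound holds for the minimizer $\widehat f$. The difference $y=\widehat f-f_n$ solves $D^2\widehat P(D)P_n(D)y=0$. By Lemma 3,
$$\|y\|=O_{\mathbb P}(\delta_n/t),\qquad|M_{2m}y|+\sup_{v\ge0}\frac{|y(v)|}{1+v}=O_{\mathbb P}(u_n^C\delta_n/t).\tag{18}$$
Define $\xi_n=(S_{2m}-M_{2m}g_n)/(\theta\sigma_n)$. It is asymptotically standard normal by Lemma 1, and
$$\widehat B=\theta\sigma_n\xi_n+M_{2m}R_n-M_{2m}y=b_n+\theta\sigma_n\xi_n+o_{\mathbb P}(\delta_n).\tag{19}$$

For $v=\log\tau(p)\ge v_0=\log\tau_0$, the normalized error splits into three terms:
$$\frac{\log\widehat x_p-\log x_p}{W_{\widehat{\boldsymbol\rho}}(v)}=(\widehat B-b_n)+\frac{y(v)}{W_{\widehat{\boldsymbol\rho}}(v)}+\Big(b_n-\frac{R_n(v)}{W_{\widehat{\boldsymbol\rho}}(v)}\Big)=:I_1+I_2+I_3.$$
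The term $I_1$ is given by (19). Since all $\widehat\rho_j\ge-u_n$, (13) and (18) show that $I_2=o_{\mathbb P}(\delta_n)$ uniformly in $v$. It remains to prove the same for $I_3$. Passing to subsequences, we may assume that $b_n/\sigma_n\to\lambda\in[-\infty,\infty]$ and that one of the following two cases holds for all $n$.

*Case 1: $|b_n|\le\sigma_n/\sqrt t$.* By Lemma 2(a) and (14), $|R_n(v)|\le C|b_n|v$. Then (13) gives $I_3=O(u_n^{2m-1}|b_n|)=o(\sigma_n)$. This case also covers affine $g$, with $f_n=g_n$, $P_n=(z+1)^{m-1}$ and $b_n=0$.

*Case 2: $|b_n|>\sigma_n/\sqrt t$.* Now (18) gives $\|y\|=o_{\mathbb P}(|b_n|)$. For $m\ge2$, the lower coefficients $\widehat c_l$ of $\widehat P$ satisfy
$$\sum_{l=0}^{m-2}\widehat f^{(i+l+2)}(0)\,\widehat c_l=-\widehat f^{(i+m+1)}(0),\qquad0\le i\le m-2.$$
Those of $P_n$ satisfy the same system with $f_n^{(j)}(0)=g^{(j)}(u_n)$ in place of $\widehat f^{(j)}(0)$. Only derivatives of order less than $2m$ occur, so the entries of the two systems differ by at most $\|y\|$. By Lemma 2(c), $\widehat P-P_n\to0$ in probability. Condition (4) implies $\rho_1\ge\dots\ge\rho_m$, so $\widehat\rho_j\to\rho_j$ in probability for $j<m$.

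By (19), $\widehat B/\delta_n$ has a limit law with no atom at zero. Therefore
$$\log|\widehat B|/u_n=\log\delta_n/u_n+o_{\mathbb P}(1).$$
Regular variation gives $\log|b_n|/u_n\to\rho_m$. As $\delta_n\ge|b_n|$, we obtain $\widehat\rho_m\ge\rho_m-o_{\mathbb P}(1)$. Thus (13) applies with a fixed $A$, with probability tending to one, and $I_3=O_{\mathbb P}(|b_n|)$ uniformly. This suffices if $\lambda=0$.

If $\lambda\ne0$, then $\delta_n=O(|b_n|)$, so $\widehat\rho_m\to\rho_m$ in probability. By (13) and (14), $W_{\widehat{\boldsymbol\rho}}/W_{\boldsymbol\rho}\to1$ in probability, uniformly on $[v_0,\infty)$. Lemma 2(a) then gives $I_3=o_{\mathbb P}(|b_n|)$ uniformly.

This proves (10). If $\sigma_n=O(|b_n|)$, only the last situation can occur, which proves the claims about $\widehat{\boldsymbol\rho}$. Statements (i) and (ii) follow from (10) and (14). $\square$

**Proof of Theorem 2.** The argument applies unchanged along a subsequence. Suppose that the supremum is smaller than some $r<\mathbb P(|Z|>a)$. Choose $a'>a$ with $r<\mathbb P(|Z|>a')$.

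*Step 1: a finite Gaussian problem.* Consider estimating $h$ from one $\mathcal N(h,1)$ observation, where a decision $e$ has loss $\mathbf 1\{|e-h|>a'\}$. Take the uniform prior on $I=\{\varepsilon,2\varepsilon,\dots,N\varepsilon\}$. With $\varphi$ the standard normal density, the best probability of success is
$$\frac1N\int\max_e\sum_{h\in I,\ |h-e|\le a'}\varphi(z-h)\,dz.$$
The integrand is at most $(\mathbb P(|Z|\le a')+O(\varepsilon))/\varepsilon$. Its integral outside $[0,N\varepsilon]$ is bounded in $N$. We can therefore fix $\varepsilon$ and $N$ so that the Bayes risk exceeds $r$.

*Step 2: from pointwise to locally uniform bounds.* Let $\eta=(c,\theta,\gamma_1,\rho_1,\dots,\gamma_{m-1},\rho_{m-1})$ range over an open ball $U$ whose closure satisfies the constraints in (11). For $h\in I\cup\{0\}$, define $g_{\eta,h}$ on $[u_*,\infty)$ by the formula in (11), with
$$\gamma_m=\frac{h\theta}{\lambda\varrho^2P_\infty(\varrho)^2}.$$
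Choose $u_*$ so large that all these functions have derivative at least $\theta/2$, and extend each to the left by its tangent. For $h\in I$, the resulting distribution belongs to $\mathcal H_m(\varrho)$. By Scheffé's lemma, it depends continuously on $\eta$ in total variation.

Let $r_n(\eta,h)$ be the probability in the statement. By Fatou's lemma, it is lower semicontinuous in $\eta$. The sets
$$\{\eta\in U:\ r_n(\eta,h)\le r\text{ for all }n\ge n_0,\ h\in I\},\qquad n_0\ge1,$$
are thus closed in $U$, and they cover $U$. By Baire's theorem, one of them contains a neighbourhood of some point $\eta_0$. From now on, $c,\theta,\gamma_j,\rho_j$ are the coordinates of $\eta_0$, and $g_0=g_{\eta_0,0}$.

*Step 3: least favourable alternatives.* Put $d=2m-1$, $\varepsilon_0=\theta\sigma_n$, and $\varepsilon_j=\varepsilon_0/(\gamma_jt^{\rho_j})$ for $1\le j<m$. Each $\varepsilon_j$ tends to zero like a negative power of $t$. Given $(y_j,z_j)_{0\le j<m}\in\mathbb R^{2m}$, define $\eta'$ by
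$$\theta'=\theta+\varepsilon_0z_0,\qquad c'+\theta'u_n=c+\theta u_n+\varepsilon_0y_0,$$
$$\rho_j'=\rho_j+\varepsilon_jz_j,\qquad\gamma_j't^{\rho_j'}=\gamma_jt^{\rho_j}(1+\varepsilon_jy_j)\qquad(1\le j<m).$$
For bounded $(y,z)$, we have $\eta'\to\eta_0$. Fix $h\in I$. Then $(g_{\eta',h}-g_0)(u_n+v)=\varepsilon_0\psi(v)$, where
$$\psi(v)=y_0+z_0v+\sum_{j=1}^{m-1}e^{\rho_jv}\Big(y_je^{\varepsilon_jz_jv}+\frac{e^{\varepsilon_jz_jv}-1}{\varepsilon_j}\Big)+\frac{h+o(1)}{\varrho^2P_\infty(\varrho)^2}\,e^{\varrho v}.$$

The continuous map $(y,z)\mapsto(\psi^{(i)}(0))_{i<2m}$ converges locally uniformly to an affine map. Its linear part is the Wronskian matrix of $1,v,e^{\rho_jv},ve^{\rho_jv}$, which is invertible. By Brouwer's theorem, any prescribed values tending to zero are attained, for large $n$, at points converging to the zero of this affine map. We can thus choose $\eta_n(h)\to\eta_0$ such that the corresponding function $\psi_n$ satisfies
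$$\psi_n(0)=0,\qquad\psi_n^{(i+1)}(0)=h\,t^{i-d}L_d^{(i)}(0)\quad(0\le i<d).\tag{20}$$

The limit $\psi_\infty$ of $\psi_n$ has vanishing derivatives of all orders less than $2m$ at zero. It also satisfies $D^2P_\infty(D)^2\psi_\infty=he^{\varrho v}$. Hence $\psi_\infty=hW_{\boldsymbol\rho}$. Since the exponents are negative, each derivative of positive order converges uniformly on $[-1,\infty)$. With $v_n=\log\tau_n$, (13) gives
$$\psi_n(v_n)/W_{\boldsymbol\rho}(v_n)\to h.\tag{21}$$

*Step 4: likelihood ratios.* Let $Q_0(x)=g_0(\log x)$ and $Q_h(x)=g_{\eta_n(h),h}(\log x)$. By (20) and Taylor's formula,
$$t^d\psi_n'(v)=A_n(tv)+O(|tv|^{d+1}/t)\qquad(|v|\le1),$$
where $A_n(x)=hL_d(x)+(\psi_n^{(2m)}(0)-h)x^d/d!$. The coefficients of $A_n$ converge to those of $hL_d$. Here $\log k=O(u_n)$, and $g_0'(u_n+v)=\theta+O(t^{\rho_1})$ for $|v|\le1$. Taking $v=\log(1+x/t)$, we get
$$Q_h'(t+x)/Q_0'(t+x)=1+k^{-1/2}\big(A_n(x)+o(1)\big),$$
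uniformly for $|x|\le3\log k$.

The variable $Q_0^{-1}(\log X_1)$ is standard exponential under $g_0$. Under the alternative, its cumulative hazard is $\Phi=Q_h^{-1}\circ Q_0$, and $\Phi(t)=t$. On the range above, $Q_h'$ has exact order $1/t$ and $Q_h''=O(t^{-2})$. So for $|x|\le2\log k$, we have $\Phi(t+x)-(t+x)=O(u_n^Ck^{-1/2})$. Since $\Phi'=Q_0'/(Q_h'\circ\Phi)$, it follows that
$$\Phi'(t+x)=1-k^{-1/2}\big(A_n(x)+o(1)\big)\quad\text{uniformly for }|x|\le2\log k.\tag{22}$$

We work under $g_0$. By (22), $\zeta=\Phi(T)-T=O_{\mathbb P}(1/k)$. The log-likelihood ratio of the $k+1$ largest observations is
$$\begin{aligned}\Lambda_n(h)={}&\sum_{j=1}^k\Big\{\log\Phi'(T+E_j^*)-\int_0^{E_j^*}\big(\Phi'(T+x)-1\big)dx\Big\}\\&+\log\Phi'(T)-(k+1)\zeta+(n-k-1)\log\frac{1-e^{-T-\zeta}}{1-e^{-T}}.\end{aligned}$$
The last term is $k\zeta(1+o_{\mathbb P}(1))$, so the second line is $o_{\mathbb P}(1)$.

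Put $\omega_n(x)=\sqrt k\,(1-\Phi'(T+x))\mathbf 1\{x\le\frac32\log k\}$. With probability tending to one, all $E_j^*\le\frac32\log k$ and $\sup|\omega_n|\le u_n^C$. Expanding the logarithm gives
$$\Lambda_n(h)=k^{-1/2}\sum_{j=1}^kJ\omega_n(E_j^*)-\frac1{2k}\sum_{j=1}^k\omega_n^2(E_j^*)+o_{\mathbb P}(1).$$
By (22), $\int_0^\infty(\omega_n-hL_d)^2e^{-x}dx\to0$ in probability. Applying (16) conditionally on $T$, we may replace $\omega_n$ by $hL_d$. Hence
$$\Lambda_n(h)=hZ_n-h^2/2+o_{\mathbb P}(1),\qquad Z_n=k^{-1/2}\sum_{j=1}^kJL_d(E_j^*)\xrightarrow{d}\mathcal N(0,1).$$

*Step 5: conclusion.* Put $e_n=(\log\check x_n-g_0(u_n+v_n))/(\varepsilon_0W_{\boldsymbol\rho}(v_n))$. By Step 2, (21), (13) and (14), for large $n$,
$$r\ge\frac1N\sum_{h\in I}\mathbb P_{\eta_n(h),h}\big(|e_n-h|>a'\big)\ge\mathbb E_{g_0}\Big[\min_e\frac1N\sum_{h\in I}\exp(\Lambda_n(h))\mathbf 1\{|e-h|>a'\}\Big].$$
The minimum is a continuous nonnegative function of the likelihood ratios. By Step 4 and the portmanteau theorem, the lower limit of the right-hand side is at least the Bayes risk of Step 1. That risk exceeds $r$, a contradiction. $\square$

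**Proof of Corollary 1.** Put $\gamma=4m-2+2|\varrho|$. If $k/(\log n)^\gamma\to\infty$, then $\sigma_n=o(t^\varrho)$ and Theorem 1(ii) applies.

Otherwise, $k\le k'=\lceil C(\log n)^\gamma\rceil$ along a subsequence. There, every $k$-estimator is a $k'$-estimator, and both $\log(n/k)$ and $\log(n/k')$ are equivalent to $\log n$. Apply Theorem 2 to $k'$ and use (13). This gives an $F\in\mathcal H_m(\varrho)$ for which the error is not $o_{\mathbb P}(t^\varrho\log\tau_n)$. $\square$

**Proof of Theorem 3.** Let $\eta=(c,\theta,\nu)$ range over the open subset of the Banach space $\mathbb R^2\times C_0(\mathbb R)$ given by $|c|<1$, $1<\theta<2$ and $\|\nu\|_\infty<1$. For $u$ above a large fixed $u_*$, put
$$g_{\eta,\pm}(u)=c+\theta u-\int_u^\infty e^{\rho s}\big(\pm\beta+\nu(s)\big)ds,$$
and extend this function to the left by its tangent. Then $x\ell'(x)/\ell(x)\sim\pm\beta x^\rho$, so the corresponding distributions belong to $\mathcal C$.

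Suppose that the supremum in the statement is less than some $r<1/2$. The Baire argument of Step 2 above gives a point $\eta_0=(c,\theta,\nu)$ and a neighbourhood of it on which the probability is at most $r$, for both signs and all $n\ge n_0$.

Since $t\sim\log n$, there is a sequence $s_n\to0$ such that $\log E_{n-k,n}$ and $\log E_{n,n}$ lie in $[u_n-s_n,u_n+s_n]$ with probability tending to one. Let $\chi_n$ be continuous with values in $[0,1]$, equal to one on $[-s_n,s_n]$ and to zero outside $[-2s_n,2s_n]$. Define $\eta_n=(c_n,\theta_n,\nu_n)$ by
$$\theta_n=\theta+2\beta t^\rho,\qquad\nu_n(u_n+v)=\nu(u_n+v)+2\beta(1-e^{-\rho v})\chi_n(v),$$
with $c_n$ chosen so that $g_{\eta_n,-}(u_n)=g_{\eta_0,+}(u_n)$. Then $\|\nu_n-\nu\|_\infty=O(s_n)$ and $c_n-c=O(u_nt^\rho)$, so $\eta_n\to\eta_0$. Moreover,
$$(g_{\eta_n,-}-g_{\eta_0,+})'(u_n+v)=2\beta t^\rho(1-e^{\rho v})(1-\chi_n(v)).$$

The two functions therefore agree on $[u_n-s_n,u_n+s_n]$. Build both samples from the same $E_j$. Their $k+1$ largest observations then coincide with probability tending to one. The two values of $\log x_{p_n}$, however, differ by
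$$2\beta t^\rho\big(\log\tau_n-K_\rho(\tau_n)\big)(1+o(1)).$$
As $a<1$, the two error probabilities add up to at least $1-o(1)$. This contradicts $r<1/2$. $\square$

## Appendix

**Proof of Proposition 1.** Call a function *small* if it and each of its derivatives decay exponentially. Put $N_i(z)=\prod_{j\le i}(z-\rho_j)$. Row and column operations give
$$\Delta_j=\det\big((N_iN_{i'})(D)g''\big)_{0\le i,i'<j}.$$
Say that the index $i$ belongs to block $l$ if $\rho_{i+1}=r_l$. In that case, $N_i(D)$ annihilates the first $l-1$ terms of the sum in (12).

Divide row $i$ by $e^{\rho_{i+1}u/2}$ and column $i'$ by $e^{\rho_{i'+1}u/2}$. Entries whose indices lie in different blocks become small. If block $l$ starts at the index $i_0$, the entry $(i_0+s,i_0+s')$ becomes $\widetilde q_l^{(s+s')}$ plus a small function, where
$$\widetilde q_l=(D+r_l)^2N_{i_0}(D+r_l)^2q_l.$$
This polynomial has degree $d_l-1$, because $r_lN_{i_0}(r_l)\ne0$.

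Each block has size at most $d_l$. The determinant of its polynomial part is thus the Wronskian of linearly independent polynomials $\widetilde q_l,\widetilde q_l',\dots$, and so is a nonzero polynomial. Consequently, $e^{-(\rho_1+\dots+\rho_j)u}\Delta_j(u)$ is a nonzero polynomial plus a small function. The polynomial is constant if all the $q_l$ are.

This gives the stated equivalent of $B_j$, the limit $B_j'/B_j\to\rho_j$ for $j\le m$, and $(\log|\Delta_j|)''\to0$. Finally, Sylvester's identity for Hankel Wronskians states that $\Delta_{j+1}\Delta_{j-1}=\Delta_j\Delta_j''-(\Delta_j')^2$. Hence $B_{j+1}/B_j=(\log|\Delta_j|)''\to0$. $\square$

**The distributions of Table 1.** For $\mathcal D(\alpha,\beta)$, we have $g(u)=u/\alpha+\sum_{l\ge1}(-1)^{l-1}e^{-l\beta u}/l$ for $u>0$. This gives (12).

For a Gamma distribution, we may take unit scale. The standard expansion of the incomplete Gamma function gives the asymptotic series $H(y)\sim y+(1-\alpha)\log y+\sum_{i\ge0}c_iy^{-i}$. Inversion by successive substitution yields
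$$H^{-1}(x)\sim x\Big(1-(1-\alpha)\frac{\log x}{x}+\sum_{l\ge1}\frac{p_l(\log x)}{x^l}\Big),$$
where $p_l$ is a polynomial of degree at most $l-1$. Taking logarithms gives (12) with $r_l=-l$. The polynomial $q_l$ has degree $l$ and leading coefficient $-(1-\alpha)^l/l\ne0$.

To justify differentiation of the expansion, note that $(H^{-1})'=(1/H')\circ H^{-1}$, where
$$1/H'(y)=\int_0^\infty(1+s/y)^{\alpha-1}e^{-s}ds$$
is infinitely differentiable as a function of $1/y\in[0,1]$. Hence every derivative of $g$ has an expansion in polynomials times exponentials. Integration identifies it with the termwise derivative.

Finally, if $X$ is standard normal, then $X^2/2$ is Gamma with shape $1/2$. The function $g$ of $|X|$ is therefore, up to an additive constant, half that of this Gamma distribution.

## References

Allouche, M., Girard, S. and Gobet, E. (2024). Estimation of extreme quantiles from heavy-tailed distributions with neural networks. *Statistics and Computing*, 34.

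Asimit, A.V., Li, D. and Peng, L. (2010). Pitfalls in using Weibull tailed distributions. *J. Statist. Plann. Inference*, 140, 2018–2024.

Beirlant, J., Bouquiaux, C. and Werker, B. (2006). Semiparametric lower bounds for tail index estimation. *J. Statist. Plann. Inference*, 136, 705–729.

Beirlant, J., Teugels, J. and Vynckier, P. (1996). *Practical Analysis of Extreme Values*. Leuven University Press.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*. Cambridge University Press.

Chihara, T.S. (1978). *An Introduction to Orthogonal Polynomials*. Gordon and Breach.

Danielsson, J., de Haan, L., Peng, L. and de Vries, C.G. (2001). Using a bootstrap method to choose the sample fraction in tail index estimation. *J. Multivariate Anal.*, 76, 226–248.

de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes*, 19. arXiv:1307.6501.

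de Valk, C. and Cai, J.-J. (2018). A high quantile estimator based on the log-generalized Weibull tail limit. *Econometrics and Statistics*, 6, 107–128.

Diebolt, J., Gardes, L., Girard, S. and Guillou, A. (2008a). Bias-reduced estimators of the Weibull tail-coefficient. *Test*, 17, 311–331. arXiv:1103.6172.

Diebolt, J., Gardes, L., Girard, S. and Guillou, A. (2008b). Bias-reduced extreme quantile estimators of Weibull tail-distributions. *J. Statist. Plann. Inference*, 138, 1389–1401. arXiv:1103.6204.

El Methni, J. and Girard, S. (2024). A refined extreme quantile estimator for Weibull tail-distributions. *REVSTAT*, accepted January 2024.

Gardes, L. and Girard, S. (2005). Estimating extreme quantiles of Weibull tail-distributions. *Comm. Statist. Theory Methods*, 34, 1065–1080.

Gardes, L. and Girard, S. (2008). Estimation of the Weibull tail-coefficient with linear combination of upper order statistics. *J. Statist. Plann. Inference*, 138. arXiv:1103.5894.

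Goegebeur, Y., Beirlant, J. and de Wet, T. (2010). Generalized kernel estimators for the Weibull-tail coefficient. *Comm. Statist. Theory Methods*, 39, 3695–3716.

Henriques-Rodrigues, L., Caeiro, F. and Gomes, M.I. (2023). Improvements in the estimation of the Weibull tail coefficient: a comparative study. arXiv:2310.01072.

van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.
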